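# Uniformly Robust Watermarking: A Sharp Three-Quarters Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adversarial token substitutions a distortion-free, model-agnostic watermark can survive, for an arbitrary language model and an arbitrary detector. The simplest detector turns out to be nearly optimal for every model at once: color a quarter of the vocabulary green at each position and count green tokens. If any watermark survives $r$ substitutions in $n$ tokens, then this one, with a suitable coupling, survives $\frac34r-O(\sqrt n)$. The competitor may know the entire model except for the names of the tokens at each position. No watermark guarantees a fraction above $\frac34+O(1/q)$ on a vocabulary of size $q$, and the fraction $1$ is attainable exactly when $q\le3$. The same law holds among token-by-token watermarks, where it is attained in polynomial time. For binary tokens we go further: one watermark is most powerful for every model and every radius, with no loss in the radius and a factor $O(n)$ in the Type I error. The proofs rest on a sharp contraction principle for large alphabets and a sumset inequality on the Hamming cube.

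## 1 Introduction

Statistical watermarks let the provider of a large language model recognize its own outputs by correlating them with a secret key (Aaronson, 2022; Kirchenbauer et al., 2023; Christ et al., 2024). Following Kuditipudi et al. (2024), one wants a watermark to be *distortion-free*, so that the law of the text is unchanged; *model-agnostic*, so that detection needs neither model nor prompt; and *robust*, so that detection survives edits.

Huang et al. (2023) cast watermarking as hypothesis testing with a random rejection region and found optimal schemes for these properties two at a time. Their model-agnostic scheme allows no edits. Their robust scheme solves a linear program that depends on the model. They also observed that a single model-agnostic scheme may fail to be best for all models, and therefore turned to a minimax criterion. Two questions remain. How robust can a watermark with all three properties be on a given model? And how close can one watermark come to that limit on all models simultaneously?

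We answer both questions for substitutions, with no assumption of independence, stationarity or entropy on the model. Our contributions are as follows.

- We show that a geometric width of the model determines its optimal robustness radius within a factor $4/3$. Consequently, a green list containing a quarter of the vocabulary attains three quarters of the optimal radius on every model (Theorem 3.2 and Corollary 3.3).
- We prove that $3/4$ is the best constant over all watermarks as the vocabulary grows. A watermark of asymptotically optimal radius on every model exists if and only if there are at most three tokens (Theorem 3.7).
- We construct a second watermark for small radii and small Type I errors. For binary tokens it is uniformly most powerful at the exact radius, up to a factor $O(n)$ in the Type I error and an arbitrarily small constant in the Type II error (Theorem 3.9).
- We prove the three-quarters law among watermarks that see one next-token distribution at a time, with a polynomial-time generator (Theorem 4.1).

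### 1.1 Related works

Our framework, and the use of Strassen's theorem within it, come from Huang et al. (2023). He et al. (2024) also characterize a robust optimum, with a key whose law depends on the model. Robustness guarantees for particular schemes appear in Kuditipudi et al. (2024), Zhao et al. (2024), Christ and Gunn (2024), and Golowich and Moitra (2024). Francati et al. (2025) show that no scheme tolerates a substitution rate above $1-1/q$. That threshold does not depend on the model, whereas our converse is tight within $4/3$ for each model.

Green lists are due to Kirchenbauer et al. (2023). Xie et al. (2025) and Tsur et al. (2025a,b) make them distortion-free by coupling. Tsur et al. (2025b) optimize the worst-case one-token gap of a binary score over low-entropy distributions and find balanced lists optimal. The two-token calculation in our Theorem 3.7 appears in their work. Lattimore (2026) proves near-optimal, problem-dependent detection times for unedited text with i.i.d. next-token distributions. Like him, we express ignorance of the model through permutation symmetry. Our converse covers adversarial edits, non-additive detectors, and generators that plan the entire text.

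For $q=2$, Theorem 3.4 is a form of the contraction principle of Ledoux and Talagrand (1991), whose coordinate-by-coordinate scheme we follow; see also Maurer (2016). Its role resembles that of Gordon's (1988) escape theorem. The new ingredient is the sharp one-coordinate inequality for general $q$, whose first step is the rearrangement argument of Lorentz (1953). Our sumset inequality uses polarization (Baernstein and Taylor, 1976). The random codebooks in Example 2.6 are in the spirit of Gel'fand and Pinsker (1980).

### 1.2 Notation

Let $V=\{1,\dots,q\}$ with $q\ge2$, and let $\Omega=V^n$ carry the Hamming distance $d$. A *model* is any probability measure $\rho$ on $\Omega$. We write $\mu$ for the uniform measure on $\Omega$ and $U$ for a sample from it. Put $B(x,r)=\{y:d(x,y)\le r\}$, and for sets $T,R\subset\Omega$ put
$$T^{+r}=\bigcup_{x\in T}B(x,r),\qquad R^{-r}=\{x:B(x,r)\subset R\}.$$
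The *oscillation* of a function is its maximum minus its minimum. We write $(x)_+=\max\{x,0\}$, use $\wedge$ and $\vee$ for minimum and maximum, and set
$$\tau_\varepsilon=\sqrt{\tfrac n2\ln\tfrac1\varepsilon}.$$

Consider a function of $n$ independent variables that changes by at most $1$ when one variable changes. By McDiarmid's (1989) inequality, it exceeds its mean by $\tau_\varepsilon$ or more with probability at most $\varepsilon$, and likewise for the lower tail. By the Azuma–Hoeffding inequality, the same holds for a martingale whose $n$ increments each have conditional range at most $1$. Throughout, $\alpha,\beta,\varepsilon\in(0,1)$.

## 2 Robust Model-Agnostic Watermarking as a Testing Problem

We combine the model-agnostic and robust problems of Huang et al. (2023).

**Problem 2.1.** A *watermark* is the law $\eta$ of a random rejection region $R\subset\Omega$. It has *level* $\alpha$ if $\mathbb P(y\in R)\le\alpha$ for every $y\in\Omega$. Given a model $\rho$, the provider couples an output $X\sim\rho$ with $R\sim\eta$. A user, who may know $R$, then replaces at most $r$ tokens. The *Type II error at radius $r$* is
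$$\beta_r(\eta,\rho)=\min_{\text{couplings}}\mathbb P\big(B(X,r)\not\subset R\big).$$

By Strassen (1965, Theorem 11), which on finite spaces is the max-flow min-cut theorem,
$$\beta_r(\eta,\rho)=\max_{T\subset\Omega}\Big\{\rho(T)-\mathbb P_{R\sim\eta}\big(T\cap R^{-r}\ne\emptyset\big)\Big\}.\tag{1}$$

Minimizing (1) over $\eta$ for one fixed $\rho$ would build the model into the detector. To obtain a model-agnostic benchmark for a single model, we hide only the names of its tokens.

**Definition 2.2 (Relabeling).** A relabeling is a tuple $\pi=(\pi_1,\dots,\pi_n)$ of permutations of $V$, acting by $\pi x=(\pi_1x_1,\dots,\pi_nx_n)$. Let $\rho^\pi$ be the image of $\rho$. For uniformly random $\pi$, define
$$\bar\beta_r(\eta,\rho)=\mathbb E_\pi\,\beta_r(\eta,\rho^\pi).$$

**Remark 2.3 (Strength of the benchmark).** A watermark scored by $\bar\beta_r$ may be designed with full knowledge of the probabilities and dependencies in $\rho$. Suppose a watermark has Type II error at most $\beta$ on a class closed under relabeling, such as all models with a given entropy or min-entropy. Then $\bar\beta_r\le\beta$ for each member of the class. If $\eta$ is invariant under relabeling, then $\bar\beta_r=\beta_r$.

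**Definition 2.4 (Efficiency).** Let $\kappa\in(0,1]$. A family $(\eta_{n,\alpha})$ of level-$\alpha$ watermarks is *$\kappa$-efficient* if, for all fixed $\alpha,\beta,\varepsilon$ and all sequences of models $\rho_n$, radii $r_n$ and level-$\alpha$ watermarks $\eta'_n$,
$$\bar\beta_{r_n}(\eta'_n,\rho_n)\le\beta\quad\Longrightarrow\quad\beta_{\kappa r_n-o(n)}(\eta_{n,\alpha},\rho_n)\le\beta+\alpha+\varepsilon .$$
Let $\kappa_q$ be the supremum of the attainable efficiencies.

The term $\alpha$ accounts for the trivial watermark that takes $R=\Omega$ with probability $\alpha$, which has power $\alpha$ at every radius.

### 2.1 Examples

**Example 2.5 (Green-list watermark).** Fix $1\le g<q$ and let $\gamma=g/q$.

- Draw a key consisting of independent uniform $g$-element subsets $G_1,\dots,G_n$ of $V$.
- Let $N(x)=\sum_i\mathbf 1(x_i\in G_i)$, and let $N(T)=\max_{x\in T}N(x)$.
- Set $R=\{x:N(x)\ge\gamma n+\tau_\alpha\}$.

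This watermark has level $\alpha$. We denote it by $\eta^{\rm green}_\alpha$.

**Example 2.6 (Multi-list watermark).** Fix $\lambda>0$, take $g=\lceil q/4\rceil$, and let $P_s=\mathbb P(\mathrm{Binom}(n,\gamma)\ge s)$.

- For each $s=0,\dots,n$ independently, draw a $\mathrm{Poisson}(\lambda/P_s)$ number of independent green-list keys.
- Associate with each of these keys the set $\{x:N(x)\ge s\}$.
- Let $R$ be the union of all these sets.

The expected number of sets containing a fixed text is $(n+1)\lambda$, so the level is at most $(n+1)\lambda$. We denote this watermark by $\eta^{\rm multi}_\lambda$. For $q=2$, it is a random union of Hamming balls of all radii.

## 3 Statistical Limit in Robust Watermarking

### 3.1 Rates for an arbitrary model

**Definition 3.1 (Width).** Fix a list size $g$. The width of a nonempty set $T\subset\Omega$, and the width of a model, are
$$w(T)=\mathbb E\,N(T)-\gamma n,\qquad w_\beta(\rho)=\min\{w(T):\rho(T)>\beta\}.$$

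The comparison between green lists and general watermarks is governed by the constant
$$c_g=\frac{q-1}{q-g}\ \vee\ \frac{\lfloor q^2/4\rfloor}{g(q-g)}\ \ge 1.\tag{2}$$
For $g=\lceil q/4\rceil$ we have $q-g\ge\frac34(q-1)$ and $q/4\le g\le q/2$. Hence $c_g\le4/3$ for every $q$. Moreover, $c_g=1$ for $q\in\{2,3\}$.

**Theorem 3.2.** *For every list size $g$ and every model $\rho$, the following hold.*

*(a) If $r\ge c_gw_\beta(\rho)+2\tau_\varepsilon$, then every level-$\alpha$ watermark $\eta$ has $\bar\beta_r(\eta,\rho)>\beta-\alpha-\varepsilon$.*

*(b) If $r\le w_\beta(\rho)-\tau_\alpha-\tau_\beta$, then $\beta_r(\eta^{\rm green}_\alpha,\rho)\le\beta$.*

**Corollary 3.3 (Three-quarters law).** *Let $g=\lceil q/4\rceil$. Suppose some level-$\alpha$ watermark $\eta$ has $\bar\beta_r(\eta,\rho)\le\beta$. Then for every $\alpha'\in(0,1)$,*
$$\beta_{r'}(\eta^{\rm green}_{\alpha'},\rho)\le\beta+\alpha+\varepsilon\qquad\text{at radius}\qquad r'=\tfrac34r-3\tau_\varepsilon-\tau_{\alpha'}.$$
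*For $q\in\{2,3\}$, the factor $\frac34$ can be replaced by $1$. For a general list size, it is replaced by $1/c_g$.*

The starting point is that the number of substitutions needed to leave $R$ is a $1$-Lipschitz function of the text. The next result shows that no such function responds to the provider's choice of text more than $c_g$ times as strongly as a count of green tokens does.

**Theorem 3.4 (Contraction principle).** *For every $1$-Lipschitz $f:\Omega\to\mathbb R$ and every nonempty $T\subset\Omega$,*
$$\mathbb E_\pi\max_{x\in T}f(\pi x)-\mathbb Ef(U)\le c_g\,w(T).$$

We prove Theorem 3.4 in Appendix A, and deduce Theorem 3.2 and Corollary 3.3 in Appendix B.

**Remark 3.5 (Why one quarter).** Suppose a token is uniform on all of $V$, or uniform on two elements of $V$. By choosing a green token whenever one is available, the provider raises the probability of landing in a list of size $j$ by, respectively,
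$$\Delta_{\rm full}(j)=\frac{q-j}q,\qquad\Delta_{\rm pair}(j)=\frac{j(q-j)}{q(q-1)}.\tag{3}$$
On the two corresponding i.i.d. models, lists of size $j$ have radii $n\Delta_{\rm full}(j)+O(\sqrt n)$ and $n\Delta_{\rm pair}(j)+O(\sqrt n)$. The two terms of (2) are exactly $\Delta_{\rm full}(1)/\Delta_{\rm full}(g)$ and $\Delta_{\rm pair}(\lfloor q/2\rfloor)/\Delta_{\rm pair}(g)$. So $c_g$ is sharp for every $q$ and $g$, and one of these two models is the worst case among all models.

For large $q$, a green fraction $\gamma$ therefore has efficiency $(1-\gamma)\wedge4\gamma(1-\gamma)$. A balanced list has efficiency $1/2$. The unique maximizer is $\gamma=1/4$, a value already used empirically by Kirchenbauer et al. (2023).

**Remark 3.6 (Small vocabularies).** For $q\le3$, the rejection region is a single Hamming ball around a uniformly random string, and $w(T)=(1-1/q)n-\mathbb E\,d(U,T)$. At fixed error probabilities, no error-correcting code improves on this radius by more than $O(\sqrt n)$, on any model.

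### 3.2 Tightness of three quarters

Remark 3.5 does not exclude a better detector. For instance, a detector could try all list sizes and thereby be asymptotically optimal on both i.i.d. models. The next theorem rules out every such improvement. Define
$$\ell_q=\max_{1\le j<q}\Big\{\tfrac13\Delta_{\rm full}(j)+\tfrac23\Delta_{\rm pair}(j)\Big\},\qquad L_q=\tfrac13\Delta_{\rm full}(1)+\tfrac23\Delta_{\rm pair}(\lfloor q/2\rfloor).$$

**Theorem 3.7.** *Suppose $\alpha+2\varepsilon<1$. For every level-$\alpha$ watermark $\eta$, there are a model $\rho$ with independent tokens and a relabeling-invariant level-$\alpha$ watermark $\eta'$ such that*
$$\beta_r(\eta,\rho)\ge1-\alpha-2\varepsilon\quad\text{for } r\ge\ell_qn+2\tau_\varepsilon,$$
$$\beta_r(\eta',\rho)\le\varepsilon\quad\text{for } r\le L_qn-2\tau_\varepsilon-\tau_\alpha .$$
*Consequently,*
$$\kappa_2=\kappa_3=1,\qquad \tfrac34\le\kappa_q<1\ \text{ for }q\ge4,\qquad\kappa_q=\tfrac34+O(1/q).$$

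The hard model mixes the two kinds of token from Remark 3.5 in a pattern unknown to the detector. The proof is in Appendix C.

**Remark 3.8 (Size of the gap).** For large $q$, every watermark fails at a substitution rate just above $3/8$ on some model where another model-agnostic watermark survives a rate just below $1/2$.

### 3.3 Rates at small radii and small Type I error

Corollary 3.3 loses an additive $\sqrt{n\ln(1/\alpha')}$. This matters when the entropy is very low or the level is exponentially small. The multi-list watermark has no such term. For a nonempty set $T$ and an integer $r\ge0$, let
$$C_r(T)=1+\sum_{s=1}^n\frac{\mathbb P(N(T)\ge s+r)}{P_s}.$$
For $q=2$, write $b_m=\sum_{j\le m}\binom nj$. The substitution $m=n-s$ then gives
$$C_r(T)=1+\sum_{m=r}^{n-1}\frac{|T^{+(m-r)}|}{b_m}.\tag{4}$$

**Theorem 3.9.** *Let $\rho$ be any model, $\eta$ any level-$\alpha$ watermark, $t>0$, and $r,r'\ge0$ integers.*

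*(a) Let $q=2$, and put $\beta^\circ=\max_{T\ne\emptyset}\big(\rho(T)-\alpha C_r(T)\big)_+$. Then*
$$\beta_r(\eta^{\rm multi}_{t\alpha},\rho)-e^{-t}\ \le\ \beta^\circ\ \le\ \bar\beta_r(\eta,\rho).$$

*(b) Let $q$ be arbitrary and $r\ge4\ln\frac1\alpha$, and put $\delta=\frac1r\ln\frac1\alpha$. If $\lambda\ge2t\,\alpha^{1-\frac43(1+2\delta)r'/r}$, then*
$$\beta_{r'}(\eta^{\rm multi}_\lambda,\rho)\le\bar\beta_r(\eta,\rho)+e^{-t}.$$

Part (a) follows from the inequality $|A+T|\le|A^{+r}|\,C_r(T)$ for subsets of $\mathbb F_2^n$. Part (b) follows from a multiplicative form of Theorem 3.4. Both are proved in Appendix D.

**Remark 3.10 (A uniformly most powerful robust watermark).** The watermark in (a) depends on neither $\rho$ nor $r$, and it has level $(n+1)t\alpha$. Up to this change of level and the term $e^{-t}$, the quantity $\beta^\circ$ gives the full trade-off between Type I error, Type II error and radius for every binary model. It is the model-agnostic counterpart of the linear program of Huang et al. (2023).

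**Remark 3.11 (Low entropy).** If $\ln n\ll\ln(1/\alpha)\ll r$, then (b) gives radius $(\frac34-o(1))r$ at any inverse-polynomial level. The three-quarters law thus extends to radii that are polylogarithmic in $n$.

## 4 Token-by-Token Watermarking

The couplings in Section 3 may depend on all of $\rho$, whereas deployed generators usually work one token at a time. In a *token-by-token watermark*, a key is drawn independently of the model and determines $R$. At step $i$, the generator receives the next-token distribution at the current prefix. It emits a token as a function of the key and the distributions received so far. Private randomness counts as part of the key, and the output must follow the model exactly.

Let $h_k$ be the probability that a green list meets a fixed set of $k$ tokens. For a distribution $p$ on $V$, and for $X\sim\rho$, define
$$\omega(p)=\min_{\emptyset\ne S\subset V}\big\{h_{|S|}-\gamma+p(V\setminus S)\big\},\qquad\Gamma=\sum_{i=1}^n\omega\big(\rho(\cdot\mid X_{<i})\big).$$

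**Theorem 4.1.** *For every list size $g$, model $\rho$ and radius $r$, the following hold.*

*(a) Every level-$\alpha$ token-by-token watermark has Type II error, averaged over relabelings of $\rho$, at least*
$$\mathbb P(c_g\Gamma\le r-3\tau_\varepsilon)-\alpha-3\varepsilon.$$

*(b) The watermark $\eta^{\rm green}_\alpha$ has a token-by-token generator that runs in polynomial time and has Type II error at most*
$$\mathbb P(\Gamma<r+\tau_\alpha+\tau_\varepsilon)+\varepsilon.$$

The proof is in Appendix E.

**Remark 4.2 (The same constant).** Take $g=\lceil q/4\rceil$. If a level-$\alpha$ token-by-token watermark has average error $\beta$ at radius $r$, then the generator in (b) has error at most $\beta+\alpha+4\varepsilon$ at radius $\frac34r-4\tau_\varepsilon-\tau_\alpha$. The competitor in Theorem 3.7 works token by token, so $3/4$ is sharp here too.

**Remark 4.3 (Value of lookahead and of knowing the model).** Let $q=2$ and $\alpha=\beta=0.01$. Let $\rho$ draw $n^{2/3}$ fair bits and repeat each one $n^{1/3}$ times. Three different rates result.

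- *Token by token*, $\Gamma=n^{2/3}/2$, so the optimal radius is $\Theta(n^{2/3})$.
- *With lookahead*, it is $\Theta(n^{5/6})$. The support of $\rho$ has width of this order, which is attained by following the majority of the key in each block, with ties broken at random.
- *With a detector that knows the model*, the region $R=B(X,r)$ has level $\alpha$ for $r=n/2-O(n^{2/3})$, by Hoeffding's inequality over the blocks.

Thus the model-aware optimum can exceed the model-agnostic one by a power of $n$.

## 5 Conclusions

The robustness available to a distortion-free, model-agnostic watermark is governed by the width of the model. Counting tokens in a quarter-vocabulary list secures three quarters of the optimal radius on every model, and on large vocabularies no detector can promise more. For binary tokens, a random union of Hamming balls is essentially uniformly most powerful.

As in Huang et al. (2023), our formulation treats one output per key. The converses apply to any attack that includes substitutions, but the positive results cover substitutions only. We do not claim that the generators of Section 3, or the multi-list detector, are computationally efficient. The corresponding law for insertions and deletions, and the exact value of $\kappa_q$ for fixed $q\ge4$, are not determined here.

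## A Proof of Theorem 3.4

*Proof.* Take $\pi$, $U$ and the green lists independent. For $0\le i\le n$, let
$$Z_i=\max_{x\in T}\Big\{f(U_1,\dots,U_i,\pi_{i+1}x_{i+1},\dots,\pi_nx_n)+c_g\sum_{j\le i}\big(\mathbf 1(x_j\in G_j)-\gamma\big)\Big\}.$$
Then $Z_0=\max_{x\in T}f(\pi x)$ and $\mathbb EZ_n=\mathbb Ef(U)+c_gw(T)$. It suffices to show $\mathbb EZ_{i-1}\le\mathbb EZ_i$.

Condition on everything except $(\pi_i,U_i,G_i)$. For $v\in I=\{x_i:x\in T\}$ and $u\in V$, put
$$F_v(u)=\max_{x\in T,\ x_i=v}\Big\{f(U_{<i},u,\pi_{i+1}x_{i+1},\dots,\pi_nx_n)+c_g\sum_{j<i}\big(\mathbf 1(x_j\in G_j)-\gamma\big)\Big\}.$$
Each $F_v$ has oscillation at most $1$, and
$$Z_{i-1}=\max_vF_v(\pi_iv),\qquad Z_i=\max_v\big\{F_v(U_i)+c_g(\mathbf 1(v\in G_i)-\gamma)\big\}.$$
Lemma A.1 below gives the required inequality. ∎

### A.1 Supporting lemmata

Let $\sigma$ be a uniform permutation of $V$, $W$ a uniform token, and $G$ a uniform $g$-subset of $V$, all independent. Fix a nonempty $I\subset V$ and a constant $c\ge c_g$.

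Let $\theta_k$ be the probability that, in a fixed ordering of $V$, the first green token is the $k$-th. Then for $k\ge2$,
$$\theta_k=(1-\gamma)\,\gamma_k\prod_{i=2}^{k-1}(1-\gamma_i),\qquad\text{where }\gamma_k=1\wedge\frac g{q-k+1}.\tag{5}$$
For $a\in\mathbb R^I$ with sorted entries $a_{(1)}\ge a_{(2)}\ge\cdots$, conditioning on the first green entry gives
$$\Psi(a):=\mathbb E\max_{v\in I}\big\{a_v+c(\mathbf 1(v\in G)-\gamma)\big\}=a_{(1)}+\sum_{k=2}^{|I|}\theta_k\big(c-a_{(1)}+a_{(k)}\big)_+.\tag{6}$$

**Lemma A.1.** *If each $F_v:V\to\mathbb R$, $v\in I$, has oscillation at most $1$, then*
$$\mathbb E\max_{v\in I}F_v(\sigma v)\le\mathbb E\,\Psi\big((F_v(W))_{v\in I}\big).$$

*Proof.* We sort the array $(F_v(u))$, with rows indexed by $v$ and columns by $u$, and then compare the two sides one level at a time.

**Step 1: sorting.** For any vectors $a,a'$ we have $\max(a\vee a')+\max(a\wedge a')\le\max a+\max a'$. Hence
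$$\Psi(a\vee a')+\Psi(a\wedge a')\le\Psi(a)+\Psi(a').$$
So replacing two columns by their entrywise maximum and minimum does not increase the right side of the lemma. This operation preserves the multiset of entries in each row. Applying it along the fixed comparison sequence of bubble sort makes every row nonincreasing. We then sort each column in decreasing order, which leaves $\Psi$ unchanged.

Call the resulting array $\varphi_k(u)$, $1\le k\le|I|$. It suffices to bound the left side of the lemma by $\mathbb E\Psi(\varphi(W))$. Each $\varphi_k$ has oscillation at most $1$, because order statistics are $1$-Lipschitz in the supremum norm.

For a level $t$, let $j_k=j_k(t)=|\{u:\varphi_k(u)>t\}|$. After the rows are sorted, their superlevel sets are initial segments of $V$. Therefore $j_1\ge j_2\ge\cdots$ is the decreasing rearrangement of the numbers $|\{u:F_v(u)>t\}|$. Let $m=m(t)$ be the number of $k$ with $j_k\ge1$.

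Add a constant to all entries so that $\min\varphi_1=0$. Then all entries are at most $1$. For $t<0$ we have $j_1=q$, so some $F_v$ exceeds $t$ everywhere. Thus both $\varphi_1(W)$ and $M=\max_vF_v(\sigma v)$ lie in $[0,1]$. For $t\ge0$ we have $j_1\le q-1$.

**Step 2: the left side.** Fix $t\in[0,1)$, and reveal the values $\sigma v$ in decreasing order of $|\{F_v>t\}|$. The $k$-th value is uniform among $q-k+1$ remaining tokens, at most $j_k$ of which give $F_v(\sigma v)>t$. With $p_k=1\wedge\frac{j_k}{q-k+1}$, we get $\mathbb P(M\le t)\ge(1-j_1/q)\prod_{k=2}^m(1-p_k)$. Since $\mathbb P(\varphi_1(W)\le t)=1-j_1/q$,
$$\mathbb EM-\mathbb E\varphi_1(W)\le\int_0^1\Big(1-\frac{j_1}q\Big)\Big(1-\prod_{k=2}^m(1-p_k)\Big)dt.\tag{7}$$

**Step 3: the right side.** For $k\ge2$ and $u\in V$, let $J_k(u)$ be the set of $t\in[0,1)$ such that $k\le m(t)$ and either $t<\varphi_k(u)$ or $t\ge\varphi_1(u)$. Equivalently,
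$$J_k(u)=[0,\varphi_k(u))\cup[\varphi_1(u),\max\varphi_k).$$
Its length is at most $(1-\varphi_1(u)+\varphi_k(u))_+$. If $\varphi_k(u)\ge0$, this follows from $\max\varphi_k\le1$. If $\varphi_k(u)<0$, the first interval is empty and $\max\varphi_k\le1+\varphi_k(u)$.

Since $c\ge1$ and $\varphi_1\ge\varphi_k$, it follows that
$$(c-\varphi_1(u)+\varphi_k(u))_+\ge c\,(1-\varphi_1(u)+\varphi_k(u))_+\ge c\cdot\mathrm{length}(J_k(u)).$$
For $2\le k\le m(t)$, using $j_k\le j_1$,
$$\mathbb P(t\in J_k(W))=\Big(1-\frac{j_1}q\Big)\Big(1+\frac{j_k}{q-j_1}\Big)\ge\Big(1-\frac{j_1}q\Big)\frac q{q-j_k}.$$
Substituting in (6),
$$\mathbb E\Psi(\varphi(W))-\mathbb E\varphi_1(W)\ge\int_0^1\Big(1-\frac{j_1}q\Big)\sum_{k=2}^m\frac{c\,q\,\theta_k}{q-j_k}\,dt.\tag{8}$$

**Step 4: comparison at one level.** For $2\le k\le m$, put $s_k=c(q-g)/(q-j_k)$. By (5), (7) and (8), it remains to prove
$$1-\prod_{k=2}^m(1-p_k)\le\sum_{k=2}^ms_k\gamma_k\prod_{i=2}^{k-1}(1-\gamma_i).\tag{9}$$
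The first term of (2), together with $j_k\ge1$, gives $s_k\ge1$. The second term, together with $j_k(q-j_k)\le\lfloor q^2/4\rfloor$, gives $s_kg\ge j_k$. Hence $s_k\gamma_k\ge\gamma_k\vee p_k$.

Let $Q_k=1-\prod_{i=k}^m(1-p_i)\in[0,1]$, so that $Q_{m+1}=0$. Then
$$Q_k=(1-\gamma_k)Q_{k+1}+\big[\gamma_kQ_{k+1}+p_k(1-Q_{k+1})\big]\le(1-\gamma_k)Q_{k+1}+s_k\gamma_k,$$
because the bracket is a convex combination of $\gamma_k$ and $p_k$. Iterating from $k=2$ gives (9). ∎

The following multiplicative version is used only for Theorem 3.9(b).

**Lemma A.2.** *Let $K>1$ satisfy $c(K-1)<1$. Put $\Lambda=(1-c(K-1))^{-1}$ and $D=1-\gamma+\gamma\Lambda$. If $F:\Omega\to(0,\infty)$ satisfies $F(x)\le KF(y)$ whenever $d(x,y)=1$, then for every nonempty $T$,*
$$\mathbb E_\pi\max_{x\in T}F(\pi x)\le\mathbb EF(U)\cdot D^{-n}\,\mathbb E\Lambda^{N(T)}.$$

*Proof.* First consider positive functions $F_v$ on $V$ with $\max F_v\le K\min F_v$. Let $b=\max_v\min F_v$ and $a=(F_v(W))_v$. Each $F_v$ has oscillation at most $(K-1)b$, and $b\le a_{(1)}$. Apply Lemma A.1 to the functions $F_v/((K-1)b)$ and use (6):
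$$\mathbb E\max_vF_v(\sigma v)\le\mathbb E\Big[a_{(1)}+\sum_{k\ge2}\theta_k\big(a_{(k)}-a_{(1)}/\Lambda\big)_+\Big].$$
Conditioning on the first green entry also gives
$$\mathbb E_G\max_v\frac{a_v\Lambda^{\mathbf 1(v\in G)}}D=a_{(1)}+\frac\Lambda D\sum_{k\ge2}\theta_k\big(a_{(k)}-a_{(1)}/\Lambda\big)_+.$$
Since $\Lambda\ge D$, we obtain
$$\mathbb E\max_vF_v(\sigma v)\le\mathbb E\max_vF_v(W)\Lambda^{\mathbf 1(v\in G)}/D.$$
Now apply this inequality one coordinate at a time, as in the proof of Theorem 3.4, to
$$Z_i=\max_{x\in T}F(U_{\le i},\pi_{i+1}x_{i+1},\dots,\pi_nx_n)\prod_{j\le i}\frac{\Lambda^{\mathbf 1(x_j\in G_j)}}D.$$
This gives $\mathbb EZ_0\le\mathbb EZ_n$, which is the claim. ∎

## B Proof of Theorem 3.2 and Corollary 3.3

For $R\ne\Omega$, let $f_R(x)=d(x,\Omega\setminus R)$. This function is $1$-Lipschitz, and $R^{-r}=\{f_R>r\}$. McDiarmid's inequality gives $1-\mu(R)=\mathbb P(f_R(U)=0)\le\exp(-2(\mathbb Ef_R(U))^2/n)$. Therefore
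$$\mu(R)\le1-\varepsilon\quad\Longrightarrow\quad\mathbb Ef_R(U)\le\tau_\varepsilon.\tag{10}$$
Note also that every level-$\alpha$ watermark has $\mathbb E\mu(R)\le\alpha$.

*Proof of Theorem 3.2.* **Converse.** Choose $T$ with $\rho(T)>\beta$ and $w(T)=w_\beta(\rho)$. We claim that for every fixed $R$,
$$\mathbb P_\pi(\pi T\cap R^{-r}\ne\emptyset)\le\mu(R)+\varepsilon.\tag{11}$$
This is trivial if $\mu(R)>1-\varepsilon$. Otherwise, let $Z=\max_{x\in T}f_R(\pi x)$. Theorem 3.4 and (10) give $\mathbb EZ\le\tau_\varepsilon+c_gw(T)\le r-\tau_\varepsilon$. Changing one $\pi_i$ changes $Z$ by at most $1$, so $\mathbb P(Z>r)\le\varepsilon$. This proves (11).

Apply (1) to the model $\rho^\pi$ and the set $\pi T$, and average over $\pi$. By (11),
$$\bar\beta_r(\eta,\rho)\ge\rho(T)-\alpha-\varepsilon>\beta-\alpha-\varepsilon.$$

**Achievability.** We bound each term of (1) by $\beta$. This is immediate if $\rho(T)\le\beta$. Otherwise $w(T)\ge r+\tau_\alpha+\tau_\beta$. Changing one list changes $N(T)$ by at most $1$. So with probability at least $1-\beta$, some $x\in T$ has $N(x)\ge\gamma n+\tau_\alpha+r$. Such an $x$ lies in $R^{-r}$, and the term for $T$ is at most $1-(1-\beta)=\beta$. ∎

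*Proof of Corollary 3.3.* Let $\beta'=\beta+\alpha+\varepsilon$, which we may assume is less than $1$. Theorem 3.2(a), applied with $\beta'$, forces $r<c_gw_{\beta'}(\rho)+2\tau_\varepsilon$. Since $c_g\ge1$ and $\tau_{\beta'}\le\tau_\varepsilon$,
$$r/c_g-3\tau_\varepsilon-\tau_{\alpha'}\le w_{\beta'}(\rho)-\tau_{\beta'}-\tau_{\alpha'}.$$
Theorem 3.2(b) completes the proof. ∎

## C Proof of Theorem 3.7

*Proof.* Draw sets $S_1,\dots,S_n$ independently. With probability $1/3$, take $S_i=V$ and call position $i$ *full*. Otherwise take $S_i$ to be a uniformly random pair. Let $\rho$ be uniform on $T=\prod_iS_i$.

**Failure of $\eta$.** For a fixed set $E\subset V$ of size $j\in\{1,\dots,q-1\}$,
$$\mathbb P(S_i\cap E\ne\emptyset)-j/q=\tfrac13\Delta_{\rm full}(j)+\tfrac23\Delta_{\rm pair}(j)\le\ell_q.$$
Integrating over superlevel sets shows that every $\phi:V\to\mathbb R$ of oscillation at most $1$ satisfies
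$$\mathbb E\max_{S_i}\phi\le\mathbb E\phi(U_i)+\ell_q.$$
For a $1$-Lipschitz $f$, apply this for $i=1,\dots,n$ to
$$\phi(u)=\max\{f(U_{<i},u,x_{>i}):x_j\in S_j\text{ for }j>i\},$$
which is independent of $(S_i,U_i)$. Summing over $i$ gives $\mathbb E\max_Tf\le\mathbb Ef(U)+\ell_qn$.

Changing one $S_i$ changes $\max_Tf$ by at most $1$. The argument for (11) therefore shows that, at $r_0=\ell_qn+2\tau_\varepsilon$,
$$\mathbb E_T\,\mathbb P_R(T\cap R^{-r_0}\ne\emptyset)\le\alpha+\varepsilon.$$

Let $\Sigma$ be the sum of $\Delta_{\rm full}(1)$ over the full positions and $\Delta_{\rm pair}(\lfloor q/2\rfloor)$ over the others. Then $\mathbb E\Sigma=L_qn$, and so
$$\mathbb E\Big[\mathbb P_R(T\cap R^{-r_0}\ne\emptyset)+\mathbf 1(\Sigma<L_qn-\tau_\varepsilon)\Big]\le\alpha+2\varepsilon<1.$$
Fix an outcome for which the bracket is at most $\alpha+2\varepsilon$. For this outcome $\Sigma\ge L_qn-\tau_\varepsilon$, and (1) gives $\beta_r(\eta,\rho)\ge1-\alpha-2\varepsilon$ for all $r\ge r_0$.

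**Construction of $\eta'$.** Use independent uniform lists, of size $g_i=1$ at full positions and $g_i=\lfloor q/2\rfloor$ elsewhere. Reject when the number of green tokens is at least $\sum_ig_i/q+\tau_\alpha$. This watermark has level $\alpha$ and is invariant under relabeling.

Sample $X_i$ uniformly from $S_i\cap G_i$ if that set is nonempty, and uniformly from $S_i$ otherwise. By symmetry, $X\sim\rho$. The green count of $X$ is a sum of independent indicators with total mean $\sum_ig_i/q+\Sigma$. With probability at least $1-\varepsilon$, it exceeds the threshold by at least $L_qn-2\tau_\varepsilon-\tau_\alpha$, as required.

**Efficiency.** Taking $\alpha=\beta=\varepsilon=0.1$ in Definition 2.4 gives $\kappa_q\le\ell_q/L_q$. The function $\Delta_{\rm full}$ is maximized only at $j=1$, while $\Delta_{\rm pair}(1)<\Delta_{\rm pair}(2)$ for $q\ge4$. Hence $\ell_q<L_q$ for $q\ge4$. Writing $y=j/q$ in (3),
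$$\ell_q\le\max_y\frac{(1-y)(1+2y)}3+\frac1{6(q-1)}=\frac38+\frac1{6(q-1)},\qquad L_q\ge\frac12-\frac1{3q}.$$
So $\kappa_q\le\frac34+O(1/q)$. The lower bounds on $\kappa_q$ follow from Corollary 3.3. ∎

## D Proof of Theorem 3.9

*Proof.* **A common step.** Let $b\ge0$, and suppose that
$$\rho(T)\le b+\tfrac\lambda t\,C_{r'}(T)\qquad\text{for all nonempty }T.\tag{12}$$
We show that $\beta_{r'}(\eta^{\rm multi}_\lambda,\rho)\le b+e^{-t}$.

Count the keys that have threshold $s=0$, or have threshold $s\ge1$ and satisfy $N(T)\ge s+r'$. This count is Poisson with mean $\lambda C_{r'}(T)$, and any such key makes $T$ meet $R^{-r'}$. With $x=\frac\lambda tC_{r'}(T)$, the term for $T$ in (1) is therefore at most
$$\rho(T)-1+e^{-tx}\le b+(1\wedge x)-1+e^{-tx}\le b+e^{-t}.$$
The last inequality is clear for $x\ge1$, and follows from convexity for $x\in[0,1]$.

**Part (a).** Identify $\Omega$ with $\mathbb F_2^n$. A uniform relabeling is then a uniform translation. For fixed $R$, put $A=R^{-r}$, so that $A^{+r}\subset R$. By Lemma D.1 below and (4),
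$$\mathbb P_\pi(\pi T\cap A\ne\emptyset)=2^{-n}|A+T|\le\mu(R)\,C_r(T).$$
Averaging over $R$ and using (1) gives $\bar\beta_r(\eta,\rho)\ge\beta^\circ$. By definition of $\beta^\circ$, condition (12) holds with $b=\beta^\circ$, $\lambda=t\alpha$ and $r'=r$. This gives the other inequality.

**Part (b).** Apply Lemma A.2 with $c=4/3$, $K=e^\delta$ and $F=\exp(\delta(f_R\wedge r))$, where $f_\Omega=\infty$. The function $F$ equals $1$ outside $R$, is at most $1/\alpha$ everywhere, and equals $1/\alpha$ on $R^{-r}$. Averaged over $R$, it satisfies $\mathbb EF(U)\le2$. Markov's inequality gives
$$\mathbb P_{\pi,R}(\pi T\cap R^{-r}\ne\emptyset)\le2\alpha D^{-n}\,\mathbb E\Lambda^{N(T)}.$$

By definition, $C_{r'}(T)\ge1$ and $\mathbb P(N(T)\ge s+r')\le C_{r'}(T)P_s$ for $1\le s\le n$. Hence
$$\mathbb E\Lambda^{N(T)-r'}\le C_{r'}(T)\Big(1+\sum_{s=1}^n(\Lambda^s-\Lambda^{s-1})P_s\Big)=C_{r'}(T)\,D^n.$$
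Together with (1), these bounds give $\rho(T)\le\bar\beta_r(\eta,\rho)+2\alpha\Lambda^{r'}C_{r'}(T)$.

Finally, $\ln\Lambda=-\ln(1-\frac43(e^\delta-1))$ is a power series in $\delta$ with nonnegative coefficients and linear term $\frac43\delta$. So $(\ln\Lambda-\frac43\delta)/\delta^2$ is increasing, and at $\delta=1/4$ it is less than $2.3<8/3$. Thus $\ln\Lambda\le\frac43\delta(1+2\delta)$, which gives $2\alpha\Lambda^{r'}\le\lambda/t$. Condition (12) therefore holds with $b=\bar\beta_r(\eta,\rho)$. ∎

### D.1 Supporting lemma

**Lemma D.1 (Sumset inequality).** *For all $A,T\subset\mathbb F_2^n$ and every integer $r\ge0$,*
$$|A+T|\le|A^{+r}|\Big(1+\sum_{m=r}^{n-1}\frac{|T^{+(m-r)}|}{b_m}\Big).$$

*Proof.* We may assume both sets are nonempty. We fold $A\times T$ onto $(A+T)\times\{0\}$, and then count the places where random paths leave the folded neighborhoods.

**Step 1: polarization.** Work in the $2n$-dimensional cube of pairs $(y,x)$. For each $i$, consider two reflections $\sigma$, each with a set $H$:

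- $\sigma$ exchanges the values $(0,1)$ and $(1,0)$ of $(y_i,x_i)$, and $H=\{(y_i,x_i)\ne(0,1)\}$;
- $\sigma$ exchanges the values $(1,1)$ and $(0,0)$ of $(y_i,x_i)$, and $H=\{(y_i,x_i)\ne(1,1)\}$.

Both are isometries. Define the polarization $E^\sigma$ of a set $E$ as follows. A point $z\in H$ belongs to $E^\sigma$ if at least one of $z,\sigma z$ is in $E$. A point $z\notin H$ belongs to $E^\sigma$ if both are. Polarization preserves cardinality and inclusion. It also satisfies
$$(E^\sigma)^{+1}\subset(E^{+1})^\sigma.\tag{13}$$
To see this, let $z\in E^\sigma$ and $d(z,z')\le1$. If $z'\in H$, note that one of $z,\sigma z$ is in $E$, so one of $z',\sigma z'$ is in $E^{+1}$. If $z'\notin H$, then $z$ is either outside $H$ or fixed by $\sigma$. In both cases $z,\sigma z\in E$, and so $z',\sigma z'\in E^{+1}$.

Let $E^*$ be the result of applying all $2n$ polarizations in a fixed order. This operation also preserves cardinality and inclusion, and satisfies (13). Each $E^\sigma$ contains the image of $E$ under the fold that fixes $H$ and reflects its complement. The composition of all the folds is $(y,x)\mapsto(y+x,0)$. Hence
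$$(A+T)\times\{0\}\subset(A\times T)^*.\tag{14}$$

**Step 2: truncated neighborhoods.** For $0\le m\le n$, define
$$E_m=\{(y,x):d(y,A)\le r,\ d(y,A)+d(x,T)\le m\},$$
$$I_m=\{(y,x)\in E_m:d(y,A)<r\}.$$
Then $E_0=A\times T$ and $I_m^{+1}\subset E_{m+1}$. By Step 1, $I_m^*\subset E_m^*$ and $(I_m^*)^{+1}\subset E_{m+1}^*$. Moreover,
$$|E_m^*\setminus I_m^*|=|E_m\setminus I_m|\le|A^{+r}|\,|T^{+(m-r)}|,\qquad|E_n^*|\le2^n|A^{+r}|,\tag{15}$$
and the first quantity vanishes for $m<r$.

**Step 3: a random path.** We construct $Z_0=0,Z_1,\dots,Z_n$ such that $Z_m$ is uniform on $B(0,m)$ and $d(Z_m,Z_{m+1})\le1$.

Draw $\xi$ uniformly from $(0,1]$, and let $k_m=\min\{k:b_k\ge\xi b_m\}\le m$. Then $\mathbb P(k_m=k)=\binom nk/b_m$ for $k\le m$, and $k_m\le k_{m+1}$. Partial sums of a positive log-concave sequence are log-concave, so $b_{k+1}/b_k\ge b_{m+1}/b_m$ for $k\le m$. This gives $k_{m+1}\le k_m+1$. Let $Z_m$ be the indicator vector of the first $k_m$ coordinates in an independent uniform ordering.

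**Step 4: counting.** For $u\in A+T$, the path $(u,Z_m)$ starts in $E_0^*$, by (14). Either $(u,Z_n)\in E_n^*$, or for some $m<n$ we have $(u,Z_m)\in E_m^*$ and $(u,Z_{m+1})\notin E_{m+1}^*$. In the second case, Step 2 forces $(u,Z_m)\in E_m^*\setminus I_m^*$.

For any set $E$, we have $\sum_u\mathbb P((u,Z_m)\in E)\le|E|/b_m$. Taking a union bound over $m$ and summing over $u\in A+T$ gives
$$|A+T|\le\frac{|E_n^*|}{2^n}+\sum_{m=0}^{n-1}\frac{|E_m^*\setminus I_m^*|}{b_m}.$$
The lemma follows from (15). ∎

## E Proof of Theorem 4.1

*Proof.* Write $p_i=\rho(\cdot\mid X_{<i})$.

**Converse.** Run the generator on $\rho^\pi$ for a uniform $\pi$, and call its output $Y$. Then $X=\pi^{-1}Y$ has law $\rho$. Let $S_i$ be a set attaining $\omega(p_i)$, chosen as a function of $X_{<i}$.

Since $\mathbf 1(\mu(R)>1-\varepsilon)\le\mu(R)+\varepsilon$, the event $\mu(R)>1-\varepsilon$ has probability at most $\alpha+\varepsilon$. Fix a key outside this event. Let $\phi_i(v)$ be the average of $f_R(Y_{<i},v,U_{>i})$ over $U_{>i}$, and let $\bar\phi_i$ be the average of $\phi_i$ over $V$. Each $\phi_i$ has oscillation at most $1$. Put $M_i=\max_{v\in S_i}\phi_i(\pi_iv)-\bar\phi_i$. Telescoping gives
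$$f_R(Y)-\mathbb Ef_R(U)=\sum_i\big(\phi_i(Y_i)-\bar\phi_i\big)\le\sum_iM_i+\sum_i\mathbf 1(X_i\notin S_i).$$

The key and $\pi_{<i}$ determine $\phi_i$ and $S_i$, and $\pi_i$ is independent of them. Conditionally on them, $M_i$ has range at most $1$. By Theorem 3.4 with $n=1$, its conditional mean is at most $c_g(h_{|S_i|}-\gamma)$. So, except with probability $\varepsilon$,
$$\sum_iM_i\le c_g\sum_i(h_{|S_i|}-\gamma)+\tau_\varepsilon.$$

For the second sum we do not condition on the key. Since $X\sim\rho$, the Azuma–Hoeffding inequality in the filtration of $X$ shows that, except with probability $\varepsilon$,
$$\sum_i\mathbf 1(X_i\notin S_i)\le\sum_ip_i(V\setminus S_i)+\tau_\varepsilon.$$

Combine these bounds with (10) and $c_g\ge1$. Outside an event of probability $\alpha+3\varepsilon$, we have $f_R(Y)\le c_g\Gamma+3\tau_\varepsilon$. A Type II error occurs whenever $f_R(Y)\le r$, which proves (a).

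**Achievability.** The function $S\mapsto h_{|S|}$ is monotone and submodular, so
$$\mathcal Z=\{z\in\mathbb R_+^V:z(S)\le h_{|S|}\text{ for all }S\subset V\}$$
is a polymatroid. We use two facts from Edmonds (1970).

- For any distribution $p$,
$$\max\{z(V):z\in\mathcal Z,\ z\le p\}=\min_S\{h_{|S|}+p(V\setminus S)\}=\gamma+\omega(p).$$
- Each vertex of $\mathcal Z$ corresponds to an ordered list of distinct tokens. It assigns $h_k-h_{k-1}$ to the $k$-th token of the list, and $0$ to tokens outside the list.

A vertex is therefore the sub-probability law of the first green token in its list. Separation over $\mathcal Z$ amounts to sorting $z$. Hence a maximizer $z$, and a representation of $z$ as a mixture of vertices, can be computed in time polynomial in $q$ and the bit length of $p$ (Grötschel et al., 1988, Chapter 6).

At step $i$, compute $z$ for $p_i$, sample an ordered list from the mixture, and output its first token that lies in $G_i$. If there is none, which has probability $1-z(V)$, sample a token with probability proportional to $p_i-z$. The list $G_i$ is independent of the past. So, given the past, $X_i$ has law $p_i$ and is green with probability at least $\gamma+\omega(p_i)$.

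By the Azuma–Hoeffding inequality, $N(X)\ge\gamma n+\Gamma-\tau_\varepsilon$ except with probability $\varepsilon$. When this holds and $\Gamma\ge r+\tau_\alpha+\tau_\varepsilon$, we have $B(X,r)\subset R$. This proves (b). ∎
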